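\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{Order-Preserving Distances for the Linear Best-Worst Method and their Low Data Sensitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linear Best-Worst Method (BWM) derives criteria weights by minimizing the largest of the deviations $|w_i-a_{ij}w_j|$. Its closed-form solution shows that the weights ignore many changes in the data. We ask whether another distance can remove this limitation without ranking some criterion below the declared worst one. We consider all symmetric norms of the deviations, any number of criteria, and real comparisons between $1$ and an arbitrary best-to-worst value. When several criteria may be tied for best, we prove that a norm always keeps the worst criterion last if and only if it depends only on the three largest deviations. With a single best criterion, this condition remains sufficient, dependence on only the five largest deviations is necessary, and five cannot be replaced by four. Consequently, every such model with $n$ criteria has, for generic data, at least $n-8$ comparisons that can be varied without disturbing an optimal weight set. The maximum is the only such norm that is also unaffected by copies of a criterion. Finally, on the Saaty scale with $n\ge6$, we give two comparison systems for which every symmetric norm either can rank a criterion below the worst or returns identical weights.
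\end{abstract}

\section{Introduction}
Methods of Multi-Criteria Decision-Making often obtain criteria weights from pairwise comparisons. In the Best-Worst Method (BWM) \cite{rezaei2015}, the decision-maker names a best and a worst criterion and compares the others with these two. The comparisons are rarely consistent, so the weights are chosen to minimize a distance from the data. Many distances have been proposed, including those of the multiplicative \cite{brunelli}, Euclidean \cite{kocak} and goal programming \cite{amiri} models. The most popular model is the linear BWM \cite{rezaei2016}, which minimizes the largest of the linear deviations $|w_i-a_{ij}w_j|$.

Ratandhara and Kumar \cite{rk} solved the linear BWM in closed form. Their formula shows that many comparisons can be changed with no effect on the weights, and they identify this low sensitivity as a limitation of the model. The obvious remedy is a distance that takes account of more deviations, such as their sum \cite{amiri} or their sum of squares \cite{chu}.

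A distance must, however, also respect the order stated by the decision-maker. Ordinal violations are a classical test of weighting methods \cite{golany}; see \cite{faramondi,furtado} for later work. For the BWM, Tu et al. \cite{tu} studied them by simulation and found violations for several models, including occasional ones for the linear model. The closest theoretical work is that of Csat\'o \cite{csato}. He gave two bounds on the comparisons under which logarithmic least squares has no violation, noted that no such guarantees were available for other techniques, and asked for results on further models. To our knowledge, no necessary conditions on the distance have been established.

In this article, we replace the maximum in the linear BWM by an arbitrary symmetric norm and ask which norms never rank a criterion below the worst. Comparisons are real numbers between $1$ and the best-to-worst value, which may be arbitrarily large, and one norm is used for all numbers of criteria. Our results are as follows.
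\begin{enumerate}
\item Every norm that depends only on the three largest deviations keeps the worst criterion last (Theorem \ref{suff}). If several criteria may be tied for best, no other norm does (Theorem \ref{main}).
\item With a single best criterion, a norm that keeps the worst criterion last depends only on the five largest deviations, and five is sharp (Theorem \ref{main}). Among the weighted $\ell_\theta$ norms of the sorted deviations, the threshold is again exactly three (Corollary \ref{lorentz}).
\item All these norms have low sensitivity. Every weight, apart from those of the best, the worst and at most four other criteria, obeys a formula of the type found in \cite{rk} (Theorem \ref{sens}).
\item Order preservation and invariance under copying a criterion characterize the linear BWM among these models (Theorem \ref{copy}).
\item A conflict between order and sensitivity already occurs on the Saaty scale, for every symmetric norm and every fixed $n\ge6$ (Theorem \ref{saaty}).
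\end{enumerate}
Within this class of models, low sensitivity is therefore the cost of keeping the worst criterion last.

The article proceeds as follows. Section 2 introduces the models. Section 3 proves the sufficient and the necessary conditions, derives their consequences for sensitivity, and gives numerical examples. Section 4 treats the Saaty scale and the ratio-based models. Section 5 concludes and states what remains open.

\section{Basic Concepts and Distance-Based Linear Models in Brief}
This section fixes the notation and recalls the known results that we use.

\subsection{Preliminaries}
Let $C=\{1,\ldots,n\}$, $n\ge3$, be the set of criteria, with best criterion $b$ and worst criterion $w$, and let $D=C\setminus\{b,w\}$. A Pairwise Comparison System (PCS) consists of the vectors $A_b=(a_{bi})$ and $A_w=(a_{iw})^T$. We write
\[
a=a_{bw},\qquad p_i=a_{bi},\qquad q_i=a_{iw},
\]
and assume throughout that these are real numbers with $1\le p_i,q_i\le a$. The PCS is \emph{consistent} if $p_iq_i=a$ for all $i\in D$. On the Saaty scale, all comparisons lie in $\{1,\ldots,9\}$.

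\begin{definition}
A \emph{distance} is a norm $N$ on the finitely supported real sequences that is invariant under permutations and sign changes, scaled so that $N(1)=1$. Let $r_{(1)}\ge r_{(2)}\ge\cdots$ be the absolute values of the entries of $r$. The \emph{depth} of $N$ is the least $k$ such that $N(r)=N(r_{(1)},\ldots,r_{(k)})$ for all $r$, or $\infty$ if there is no such $k$.
\end{definition}

The maximum has depth $1$, the sum of the $k$ largest absolute values has depth $k$, and $\ell_\theta$ has infinite depth for $\theta<\infty$. We use two standard facts \cite{bhatia,rock}.
\begin{itemize}
\item[(F1)] If $\sum_{l\le k}r'_{(l)}\le\sum_{l\le k}r_{(l)}$ for all $k$, then $N(r')\le N(r)$. In particular, $N$ is nondecreasing in each $|r_e|$, and $N(r)\ge r_{(1)}$.
\item[(F2)] A vector $y$ is a subgradient of $N$ at $r$, written $y\in\partial N(r)$, if and only if $\ip{y}{r}=N(r)$ and $\ip{y}{r'}\le N(r')$ for all $r'$. In that case
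\[
|y_e|\le1,\qquad y_er_e\ge0,\qquad |r_e|>|r_f|\ \Rightarrow\ |y_e|\ge|y_f|.
\]
The last two properties follow by changing a sign or swapping two entries. If $r\ge0$, averaging gives a subgradient $y\ge0$ that is constant on equal entries of $r$.
\end{itemize}
The \emph{mass} of a set of coordinates is the sum of $|y_e|$ over that set. If $N$ has depth $k$ and $|r_e|<r_{(k)}$, then $y_e=0$, because a small change in $r_e$ does not affect $N$.

\subsection{Linear BWM with an Arbitrary Distance}
For $W=(w_i)\in\mathbb R^n$, the deviation vector $r(W)=(s,(u_i)_{i\in D},(v_i)_{i\in D})$ is given by
\[
s=aw_w-w_b,\qquad u_i=w_b-p_iw_i,\qquad v_i=w_i-q_iw_w .
\]
For a distance $N$ and a positive integer $M$, consider the problem
\begin{equation}\label{model}
\min N(r(W))\quad\text{subject to}\quad Mw_b+w_w+\sum_{i\in D}w_i=1,\quad W\ge0 .
\end{equation}
The usual case is $M=1$. A larger $M$ describes $M$ criteria that are tied for best, share the weight $w_b$, and are compared with the others only once. Versions of the BWM with several best criteria are discussed in \cite{pamucar}. The linear BWM is the case in which $N$ is the maximum and $M=1$. The following is a condensed form of its solution.

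\begin{theorem}[{\cite[Theorem 2]{rk}}]\label{known}
For an inconsistent PCS, the linear BWM has a unique optimal weight set. There are numbers $\eta>0$ and $\kappa$, determined by $a$ and the set $\{(p_i,q_i):i\in D\}$, such that
\[
\frac{w_b}{w_w}=\kappa,\qquad \frac{w_i}{w_w}=\min\Big\{q_i+\eta,\frac{\kappa+\eta}{p_i}\Big\}\quad(i\in D).
\]
\end{theorem}

\begin{definition}
A distance is \emph{order-preserving for $M$} if, for every $n$ and every PCS, at least one optimal weight set of \eqref{model} satisfies $w_w\le w_i$ for all $i\in C$.
\end{definition}

We ask for only one such weight set, which makes the necessary conditions below stronger. The sufficient condition will apply to all optimal weight sets.

\section{An Analytical Framework for Order Preservation}
We first show that depth at most three is sufficient for order preservation. We then prove the necessary conditions, examine sensitivity, and give examples.

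\subsection{Sufficient Condition}
\begin{proposition}\label{kkt}
The optimal value $\lambda$ of \eqref{model} does not change if the constraint $W\ge0$ is dropped. Suppose that the PCS is inconsistent. Then $\lambda>0$, and there is a vector $y=(\gamma,(\alpha_i),(\beta_i))$ that is a subgradient of $N$ at $r(W)$ for every optimal $W$ and satisfies
\begin{equation}\label{balance}
\beta_i-p_i\alpha_i=\lambda\quad(i\in D),\qquad \sum_{i\in D}\alpha_i-\gamma=M\lambda,\qquad a\gamma-\sum_{i\in D}q_i\beta_i=\lambda .
\end{equation}
It can be chosen to agree on criteria that have the same pair $(p_i,q_i)$. Conversely, a feasible $W$ is optimal if some $y\in\partial N(r(W))$ satisfies \eqref{balance} for some number $\lambda$. Finally, $w_w>0$ in every optimal weight set.
\end{proposition}
\begin{proof}
Replacing each weight by its absolute value increases no absolute deviation and does not decrease the normalizing sum. This gives the first claim. For an inconsistent PCS, $r(W)=0$ implies $W=0$, so $\lambda>0$.

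Equations \eqref{balance} say that
\[
\ip{y}{r(X)}=\lambda\Big(Mx_b+x_w+\sum_{i\in D}x_i\Big)\quad\text{for all }X\in\mathbb R^n.
\]
They are therefore the Lagrange conditions for minimizing a convex function on a hyperplane, and these are necessary and sufficient. A vector $y$ obtained at one optimum satisfies $\ip{y}{r(W)}=\lambda$ at every optimum, so it is a subgradient there as well. The same is true after averaging $y$ over criteria with identical comparisons.

Suppose that $w_w=0$. If $w_b>0$, then $s<0$ and $\gamma\le0$. By \eqref{balance}, some $\beta_j$ is negative, and then so is $\alpha_j$. Hence $v_j\le0$ and $u_j\le0$, which gives $w_j=0$ and $w_b\le0$, a contradiction.

If $w_b=0$, choose $i$ with $w_i>0$. Then $u_i<0<v_i$, so $\alpha_i\le0\le\beta_i\le\lambda$. If some $\alpha_j$ were positive, we would have $w_j=0$, hence $v_j=0<v_i$ and $\beta_j\le\beta_i\le\lambda$, contrary to \eqref{balance}. So all $\alpha_j\le0$, and \eqref{balance} gives $|\gamma|>|\alpha_i|$. This contradicts (F2), since $s=0$ and $u_i\neq0$.
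\end{proof}

\begin{lemma}\label{two}
Let $N$ have depth at most $3$, and let $y\in\partial N(r)$. Suppose that $|r_e|>|r_f|$ for some $f$ with $y_f\ne0$. Then the coordinates other than $e$ do not contain two disjoint sets that each have mass greater than $|y_e|$.
\end{lemma}
\begin{proof}
Let $H=\{g:|r_g|>r_{(3)}\}$ and $h=|H|$. Since $y_f\neq0$, we have $|r_f|\ge r_{(3)}$. So $e\in H$ and $h\in\{1,2\}$.

Decrease $|r_e|$ by $(3-h)\delta$, and increase $|r_g|$ by $\delta$, in the direction of $y_g$, for every $g\notin H$. For small $\delta>0$, the sums of the one, two and three largest absolute values do not increase. By (F1), neither does $N$. Hence the mass outside $H$ is at most $(3-h)|y_e|$.

If $h=1$, two disjoint sets not containing $e$ have total mass at most $2|y_e|$. If $h=2$, one of them avoids $H$ and has mass at most $|y_e|$.
\end{proof}

\begin{theorem}\label{suff}
Let $N$ have depth at most $3$. For every $M$, every PCS, every optimal weight set and every $i\in D$, the following statements hold.
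\begin{enumerate}
\item $w_i\ge w_w$, with strict inequality if $q_i>1$ and $p_i<a$.
\item $w_b\ge w_w$, with strict inequality if $a>1$.
\item $p_iw_i<2w_b$. In particular, $w_i<w_b$ if $p_i\ge2$.
\end{enumerate}
\end{theorem}
\begin{proof}
For a consistent PCS all deviations vanish and the claims are clear. Otherwise, take $y$ from Proposition \ref{kkt} and let $J=\{j\in D:\alpha_j>0\}$. By \eqref{balance},
\begin{equation}\label{groups}
\sum_{j\in J}\beta_j\ge\sum_{j\in J}\alpha_j>\gamma .
\end{equation}

If statement 1 fails, then $v_i<0$ and $p_iw_i<aw_w$. Thus $\beta_i\le0$, so $\alpha_i<0$ and $u_i\le0$. We obtain
\begin{equation}\label{violation}
s>p_iw_i-w_b=|u_i|,\qquad \alpha_i\ne0,\qquad\gamma\ge0 .
\end{equation}
By \eqref{groups}, the sets $\{u_j:j\in J\}$ and $\{v_j:j\in J\}$ each have mass greater than $\gamma$. This contradicts Lemma \ref{two}.

Suppose that $w_b\le w_w$. Inconsistency gives $a>1$, so $s>0$ and $\gamma\ge0$. By \eqref{groups}, $J$ is nonempty. If $u_j>0$ for some $j\in J$, then $w_j<w_b\le w_w$, contrary to statement 1. So $u_j=0<s$ for all $j\in J$, and \eqref{groups} again contradicts Lemma \ref{two}. This proves statement 2.

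Suppose that $p_iw_i\ge2w_b$. Then $u_i\le-w_b<0$ and $\alpha_i\le0$. Let $F$ consist of the coordinates $u_j$, $j\in J$, together with $s$ if $\gamma<0$. All weights are positive, so every coordinate in $F$ has absolute value less than $w_b\le|u_i|$. By the second equation in \eqref{balance}, the mass of $F$ exceeds $|\alpha_i|$.

If $\gamma<0$, the third equation and $q_j\le a$ show that the negative $\beta_j$ have mass greater than $|\gamma|$. Together with \eqref{groups}, this shows that in all cases $\{v_j:j\in D\}$ has at least the mass of $F$. This contradicts Lemma \ref{two} with $e$ the coordinate $u_i$.
\end{proof}

Thus, on the Saaty scale, such a model never reverses a strict preference of the decision-maker. It can turn one into a tie only when $a_{iw}>1$ and $a_{bi}=a_{bw}$. The violations of the linear BWM discussed in \cite{tu,csato} concern a wider setting, in which ties count as violations and $a_{bw}$ need not be the largest comparison.

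\subsection{Necessary Conditions}
\textbf{Notations:}
\begin{itemize}
\item For vectors $\xi=(\gamma,\alpha_1,\ldots,\alpha_k,\beta_1,\ldots,\beta_k)$ and $\zeta=(s,u_1,\ldots,u_k,v_1,\ldots,v_k)$, put $s^+=\max\{s,0\}$ and
\[
N^*(\xi)=\max\{\ip{\xi}{\zeta}:N(\zeta)\le1\},\qquad
N^\circ(\xi)=\max\{\ip{\xi}{\zeta}:N(\zeta,s^+,s^+,s^+)\le1\}.
\]
Both functions are continuous, and $N^\circ\le N^*$.
\item We say that $N$ has the \emph{repetition property} if
\begin{equation}\label{R}\tag{R}
N(z_1,\ldots,z_k,t,t,t)=N(z_1,\ldots,z_k,t,t)\quad\text{whenever }k\ge1\text{ and }z_1,\ldots,z_k\ge t\ge0 .
\end{equation}
By induction, any further copies of $t$ then also leave $N$ unchanged.
\end{itemize}

The idea is the following. If a criterion with $p_i=a$ is not ranked below the worst, its deviation $|u_i|$ is at least $s^+$. An order-preserving distance must therefore tolerate extra copies of $s^+$. The next proposition makes this precise by building a PCS from a prescribed deviation vector and a prescribed multiplier.

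\begin{proposition}\label{realize}
Let $N$ be order-preserving for $M$. Let $\xi$ and $\zeta$ be as above, with $s\ge0$, all $\alpha_j\ne0$, and $Q=\ip{\xi}{\zeta}>0$. Suppose that
\[
\lambda=\frac1M\Big(\sum_j\alpha_j-\gamma\Big)>0\qquad\text{and}\qquad p_j=\frac{\beta_j-\lambda}{\alpha_j}\ge1\quad(1\le j\le k).
\]
Define $x_b,x_1,\ldots,x_k$ by
\begin{equation}\label{xeq}
x_b-p_jx_j=u_j,\qquad \lambda\Big(Mx_b+\sum_jx_j\Big)=Q .
\end{equation}
If $0<x_j-v_j\le x_b+s$ for all $j$, then $Q\le N(\zeta)\,N^\circ(\xi)$.
\end{proposition}
\begin{proof}
For large $a$, put $x_w=(x_b+s)/a>0$ and $q_j=(x_j-v_j)/x_w$. Then $1\le p_j,q_j\le a$. Consider the PCS with best-to-worst value $a$, the $k$ criteria $(p_j,q_j)$, and three extra criteria $(a,1)$. Let $\zeta(W)$ consist of the deviations that do not involve the extra criteria.

Complete the vector $X$ by giving each extra criterion the value $x_b/a$. Then $\zeta(X)=\zeta$, and each extra criterion has deviations $0$ and $-s/a$. The normalizing sum of $X$ is $Q/\lambda+O(1/a)$. By the first claim of Proposition \ref{kkt}, the optimal value satisfies
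\[
\epsilon^*\le\lambda N(\zeta)/Q+O(1/a).
\]

By the choice of $\lambda$ and $p_j$, for every $W$ we have
\[
\ip{\xi}{\zeta(W)}=\lambda\Big(Mw_b+\sum_{j\le k}w_j\Big)+\Big(a\gamma-\sum_jq_j\beta_j\Big)w_w .
\]
Taking $W=X$ and using \eqref{xeq}, we see that the coefficient of $w_w$ is zero.

Now let $W$ be an optimal weight set in which the worst criterion is last. Its deviations are bounded by $\epsilon^*$, so $w_w$ and the three extra weights are $O(1/a)$. Hence $\ip{\xi}{\zeta(W)}=\lambda-O(1/a)$. Each extra criterion $i$ satisfies $aw_i-w_b\ge aw_w-w_b$, so $|u_i(W)|\ge s(W)^+$. By (F1) and the definition of $N^\circ$,
\[
\lambda-O(1/a)\le N^\circ(\xi)\,\epsilon^*\le N^\circ(\xi)\big(\lambda N(\zeta)/Q+O(1/a)\big).
\]
Letting $a\to\infty$ gives the result.
\end{proof}

\begin{proposition}\label{rep}
If $N$ is order-preserving for some $M$, then $N$ has property \eqref{R}.
\end{proposition}
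\begin{proof}
We first show that
\begin{equation}\label{equal}
N^\circ(\xi)=N^*(\xi)\qquad\text{if }\ \beta_j\ge\alpha_j>0\text{ for all }j\ \text{ and }\ \gamma=\sum_j\alpha_j .
\end{equation}
By continuity, we may assume that $\beta_j>\alpha_j$. Choose $\zeta\ge0$ with $N(\zeta)=1$ and $\ip{\xi}{\zeta}=N^*(\xi)$. Replace $\gamma$ by $\gamma-M\lambda$ for a small $\lambda>0$. As $\lambda\to0$, we have $p_j\to\beta_j/\alpha_j>1$ and $x_b\to\infty$ in \eqref{xeq}. So Proposition \ref{realize} applies for small $\lambda$, and in the limit it gives \eqref{equal}.

Now fix $z_1,\ldots,z_k\ge t\ge0$ and write $z=(z_1,\ldots,z_k)$. Take a nonnegative subgradient $(y_1,\ldots,y_k,T/3,T/3,T/3)$ at $(z,t,t,t)$. If $T=0$, then $N(z,t,t,t)\le N(z)$ and we are done. Otherwise, put
\[
\gamma=\min\{T/2,\,(y_1+T)/3\},\qquad B=y_1+T-2\gamma .
\]
Then $B=\max\{y_1,\gamma\}$. For small $\varepsilon>0$, define $\xi_\varepsilon$ with first entry $\gamma$ and the $k+1$ pairs
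\[
(\alpha_1,\beta_1)=(\gamma-k\varepsilon,\,B-k\varepsilon),\qquad(\alpha_j,\beta_j)=(\varepsilon,\,y_j+\varepsilon)\quad(2\le j\le k+1),
\]
where $y_{k+1}=0$. By \eqref{equal}, there is $\zeta=(s,u,v)$ with $N(\zeta,s^+,s^+,s^+)\le1$ and $\ip{\xi_\varepsilon}{\zeta}=N^*(\xi_\varepsilon)$. Hence $(\xi_\varepsilon,0,0,0)/N^*(\xi_\varepsilon)$ is a subgradient at $(\zeta,s^+,s^+,s^+)$.

We apply (F2) to this subgradient. All entries of $\xi_\varepsilon$ are positive, so $\zeta\ge0$. Comparing with the three appended coordinates, we see that every entry of $\zeta$ is at least $s$. Since $\alpha_j<\gamma$, we get $u_j=s$ for all $j$. If $B=\gamma$, then $\beta_1<\gamma$, and likewise $v_1=s$.

So $Bv_1+2\gamma s=y_1v_1+Ts$, whether $B=y_1$ or $B=\gamma$. As $0\le v_j\le1$,
\[
N^*(\xi_\varepsilon)=2\gamma s+\sum_{j=1}^{k+1}\beta_jv_j\le\sum_{j=1}^ky_jv_j+Ts+k\varepsilon\le N(v_1,\ldots,v_k,s,s,s)+k\varepsilon\le1+k\varepsilon .
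\]
Letting $\varepsilon\to0$ gives $N^*(B,y_2,\ldots,y_k,\gamma,\gamma)\le1$. Since $B-y_1=T-2\gamma\ge0$ and $z_1\ge t$,
\[
N(z,t,t)\ge Bz_1+\sum_{j=2}^ky_jz_j+2\gamma t\ge\sum_{j=1}^ky_jz_j+Tt=N(z,t,t,t).
\]
The reverse inequality follows from (F1).
\end{proof}

\begin{lemma}\label{super}
Let $N$ have property \eqref{R}, let $|r_1|\ge|r_2|\ge\cdots$, and let $y\in\partial N(r)$. Let $k\ge2$, and suppose that $y_f\ne0$ for some $f$ with $|r_f|<|r_k|$. Then $|r_k|>|r_{k+1}|$ and $|y_k|\ge\sum_{l>k}|y_l|$.
\end{lemma}
\begin{proof}
We may assume that $r,y\ge0$. Put $t=(r_k+r_{k+1})/2$, and let $r'$ be obtained from $r$ by replacing all entries from the $k$-th onwards by $t$. By \eqref{R} and (F1),
\[
N(r')=N(r_1,\ldots,r_{k-1},t,t)\le N(r).
\]
Hence $\sum_{l>k}y_l(t-r_l)\le y_k(r_k-t)$. If $r_k=r_{k+1}$, the left side is positive and the right side is zero, which is impossible. So $t-r_l\ge r_k-t>0$ for all $l>k$, and the inequality follows.
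\end{proof}

\begin{theorem}\label{main}
Let $N$ be a distance. Then the following statements hold.
\begin{enumerate}
\item $N$ is order-preserving for every $M$ if and only if its depth is at most $3$.
\item If $N$ is order-preserving for $M=1$, then its depth is at most $5$.
\item Some distance of depth exactly $5$ is order-preserving for $M=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
The ``if'' part of statement 1 is Theorem \ref{suff}. For the converse take $k=3$, and for statement 2 take $k=5$. In both cases \eqref{R} holds by Proposition \ref{rep}. Suppose that the depth exceeds $k$.

Then there is $z=(z_1,\ldots,z_k)$ with $z_1\ge\cdots\ge z_k>0$ and $N(z,z_k)>N(z)$. Indeed, otherwise (F1) and \eqref{R} would give
\[
N(r)\le N(r_{(1)},\ldots,r_{(k)},r_{(k)})=N(r_{(1)},\ldots,r_{(k)})\quad\text{for all }r.
\]
By \eqref{R}, $z_{k-1}>z_k$. Take a nonnegative, nonincreasing $y\in\partial N(z,z_k)$, and put $d=(y_1,\ldots,y_{k-1},y_k+y_{k+1})$. Then
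\begin{equation}\label{gap}
\ip{d}{z}=N(z,z_k)>N(z),
\end{equation}
which forces $d_k>0$. By Lemma \ref{super},
\begin{equation}\label{dsuper}
d_1\ge d_2,\qquad d_i\ge d_{i+1}+\cdots+d_k\quad(2\le i<k).
\end{equation}

Let $\xi_0$ be any vector whose first entry is $d_k$ and whose other nonzero entries are $d_1,\ldots,d_{k-1}$, up to order and sign. Since $d_ks\le y_ks^++y_{k+1}s^+$, (F2) gives $N^\circ(\xi_0)\le1$. We will use Proposition \ref{realize} to show that $\ip{d}{z}\le N(z)N^\circ(\xi_0)$ for such a $\xi_0$, contradicting \eqref{gap}.

The following observation is used in both cases. If $0<M\lambda\le\alpha_1$ and $u_1,v_1\ge0$, then substituting $x_1=v_1$ and $x_b=p_1v_1+u_1$ gives
\begin{equation}\label{test}
\lambda(Mx_b+x_1)\le\alpha_1(p_1v_1+u_1)+\lambda v_1=\alpha_1u_1+\beta_1v_1 .
\end{equation}

\emph{The case $k=3$.} For $0<\varepsilon<d_3$, take
\[
(\gamma,\alpha_1,\beta_1)=(d_3-\varepsilon,\,d_2,\,d_1+\varepsilon),\qquad(s,u_1,v_1)=(z_3,z_2,z_1).
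\]
Then $M\lambda=d_2-d_3+\varepsilon\in(0,\alpha_1)$. Choose $M$ so large that $\lambda\le\varepsilon$. Then $p_1\ge1$. The right side of \eqref{test} is less than $Q$, so the solution of \eqref{xeq} has $x_1>v_1$. Also $x_1-v_1\le x_b$. Thus Proposition \ref{realize} applies. Letting $\varepsilon\to0$ gives the contradiction.

\emph{The case $k=5$, $M=1$.} For small $\varepsilon>0$, take $\gamma=d_5-3\varepsilon$, $s=z_5$, and
\[
(\alpha_1,\beta_1,u_1,v_1)=(d_4,d_1,z_4,z_1),\qquad(\alpha_j,\beta_j,u_j,v_j)=(-\varepsilon,-d_j,0,-z_j)\quad(j=2,3).
\]
Then $\lambda=d_4-d_5+\varepsilon\in(0,d_4)$ and $Q=\ip{d}{z}-3\varepsilon z_5$. By \eqref{dsuper}, $d_1\ge d_3+d_4\ge2d_4$, so $p_1\ge1$. For $j=2,3$, we have $p_j=(d_j+\lambda)/\varepsilon$ and $x_j=x_b/p_j$.

Regard the left side of the last equation in \eqref{xeq} as an increasing function of $x_1$. By \eqref{test}, its value at $x_1=z_1$ is at most $d_1z_1+d_4z_4+O(\varepsilon)<Q$. Hence the solution has $x_1>z_1$ and $x_b>z_1+z_4$. It follows that $0<x_1-v_1\le x_b$ and, for small $\varepsilon$,
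\[
0<x_j-v_j=x_b/p_j+z_j\le x_b\qquad(j=2,3).
\]
Thus Proposition \ref{realize} applies. Letting $\varepsilon\to0$ gives the contradiction.

\emph{Statement 3.} Define $N$ by
\begin{align*}
18N(r)=\max\{\,&18r_{(1)}+17r_{(2)}+15r_{(3)},\quad 18r_{(1)}+18r_{(2)}+11r_{(3)}+3r_{(4)},\\
&18r_{(1)}+18r_{(2)}+12r_{(3)}+r_{(4)}+r_{(5)}\,\}.
\end{align*}
The third expression is the strict maximum near $(4,4,1,0,0)$, so the depth is $5$. Property \eqref{R} holds. For $k=1$, both sides equal $z_1+\frac{32}{18}t$. For $k=2$, the third expression never exceeds the second, which ignores the fifth entry. For $k\ge3$, the added entry is the sixth or later.

Multiply $y$ and $\lambda$ in \eqref{balance} by $18$. Then $y$ is a convex combination of signed rearrangements of the three coefficient vectors, ordered like $|r|$. Its entries are at most $18$ in absolute value, and its mass is at most $50$.

Suppose that an optimal weight set has $w_i<w_w$ for some $i\in D$. Then \eqref{groups} and \eqref{violation} hold, as their derivations did not use the depth. Number the coordinates by decreasing absolute value. Within ties, put each $v_j$ before $u_j$, and put $s$ last. If $s$ came first, then $\gamma=18$, and by \eqref{groups} the mass would exceed $54$. So $s$ has position at least $2$. Since $\alpha_i\ne0$ and the depth is $5$, its position is at most $4$.

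By Lemma \ref{super}, the mass after $s$ is at most $\gamma$. So by \eqref{groups}, some $u_j$ with $\alpha_j>0$ precedes $s$. Take the first one. As $\beta_j>\alpha_j$, it is preceded by $v_j$, so its position is $2$ or $3$. Lemma \ref{super} now gives $|r_2|>|r_3|>|r_4|$. Reading off the coefficients, we get
\[
|y_1|,|y_2|\ge17,\qquad \sum_{l\ge3}|y_l|\le15,\qquad |y_3|\ge11,\qquad\sum_{l\ge4}|y_l|\le3 .
\]
Recall that $\lambda=\sum_l\alpha_l-\gamma$ and $\beta_j\ge\alpha_j+\lambda$. There are three possibilities.
\begin{itemize}
\item[(i)] $u_j$ has position $2$. Then $\lambda\ge17-15$, so $\beta_j\ge19$.
\item[(ii)] $u_j$ has position $3$ and is preceded by two coordinates $v_l$. Then $\lambda\ge11-3$, so $\beta_j\ge19$.
\item[(iii)] $u_j$ has position $3$ and is preceded by some $u_l$. Then $\alpha_l<0$, so $\lambda\le15-17<0$.
\end{itemize}
Each is impossible, so $w_i\ge w_w$ for all $i\in D$. Finally, $w_b<w_w$ would give $u_j<0$ for all $j$ and $s>0$, contrary to \eqref{groups}. This completes the proof.
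\end{proof}

\begin{corollary}\label{lorentz}
Let $N(r)=\big(\sum_k\omega_kr_{(k)}^\theta\big)^{1/\theta}$, where $1=\omega_1\ge\omega_2\ge\cdots\ge0$ and $1\le\theta<\infty$. Then $N$ is order-preserving for $M=1$ if and only if $\omega_4=0$.
\end{corollary}
\begin{proof}
Sufficiency is Theorem \ref{suff}. Necessity follows from $N(1,1,1,1)=N(1,1,1)$, which is a case of Proposition \ref{rep}.
\end{proof}

\begin{remark}
The failures of order preservation are not caused by ties in the data. By compactness, for fixed $n$, the PCSs that have an optimal weight set with the worst criterion last form a closed set. So if a distance fails, it fails on an open set of PCSs, including some with $1<p_i,q_i<a$ for all $i\in D$.
\end{remark}

One more requirement singles out the linear BWM. It is modelled on the objection of Belton and Gear \cite{belton} to rankings that change when a copy is added. Take $M=1$. Call $N$ \emph{copy-invariant} if, whenever two criteria in $D$ have the same comparisons, deleting one of them from an optimal weight set and renormalizing gives an optimal weight set of the reduced PCS.

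\begin{theorem}\label{copy}
For $M=1$, a distance is order-preserving and copy-invariant if and only if it is the maximum.
\end{theorem}
\begin{proof}
The maximum has both properties by Theorems \ref{known} and \ref{suff}. Conversely, let $N$ have both, so that \eqref{R} holds. Fix $p\ge1$, and consider the PCS with $a=p+1$ and $m$ criteria $(p,1)$. By convexity, it has an optimal weight set in which these criteria have common deviations $u,v$. Solving \eqref{balance} gives
\[
\gamma=(p+m+1)\lambda,\qquad\alpha=\frac{p+m+2}{m}\,\lambda,\qquad\beta=p\alpha+\lambda .
\]
Take $m\ge3$ so large that $\gamma>\beta>\alpha$. Then $s\ge v\ge u\ge0$. The second and third largest deviations both equal $v$, so Lemma \ref{super} gives $u=v$.

Put $t=(s+2v)/3$. By \eqref{R} and (F1), $N(t,\ldots,t)=N(t,t,t)\le N(s,v,v)$. Hence $m(\alpha+\beta)(t-v)\le\gamma(s-t)$. Since $m(\alpha+\beta)>2\gamma$ and $s-t=2(t-v)$, we get $s=v$.

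By copy-invariance, the PCS with $m=1$ also has an optimum with $s=u=v>0$. Its multiplier is $\lambda(p+2,\,p+3,\,p^2+3p+1)$. By (F2), these entries sum to $N(1,1,1)$ and are at most $1$. Therefore
\[
N(1,1,1)\le\frac{p^2+5p+6}{p^2+3p+1}.
\]
Letting $p\to\infty$ gives $N(1,1,1)=1$. By \eqref{R}, $N(1,\ldots,1)=1$ for every length, and (F1) shows that $N$ is the maximum.
\end{proof}

\subsection{Sensitivity Analysis}
We now show that the form of the solution in Theorem \ref{known}, and the low sensitivity that comes with it, are shared by all order-preserving distances.

\begin{theorem}\label{sens}
Let $N$ be order-preserving for $M=1$, and let $k\le5$ be its depth. Let $W$ be optimal for an inconsistent PCS, and let $\tau=r(W)_{(k)}$. Then the following statements hold.
\begin{enumerate}
\item All but at most $k-1$ criteria $i\in D$ satisfy
\[
w_i=\min\Big\{q_iw_w+\tau,\ \frac{w_b+\tau}{p_i}\Big\}.
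\]
\item Call a comparison \emph{slack} if its absolute deviation is less than $\tau$. Change any slack comparisons so that the data remain a PCS and their absolute deviations at $W$ remain at most $\tau$. Then $W$ remains optimal, with the same objective value.
\item For each $n$, outside a proper algebraic subset of the PCSs, at least $n-k-3\ge n-8$ criteria in $D$ have a slack comparison.
\end{enumerate}
\end{theorem}
\begin{proof}
At most $k-1$ deviations exceed $\tau$ in absolute value. Call $i$ \emph{regular} if $|u_i|,|v_i|\le\tau$. For a regular $i$, the weight $w_i$ is at most the stated minimum. By \eqref{balance}, either $\beta_i>0$ or $\alpha_i<0$. Multipliers vanish on slack comparisons, so $v_i=\tau$ or $u_i=-\tau$. This proves statement 1.

The changes in statement 2 preserve the $k$ largest absolute deviations and affect only coordinates whose multiplier is zero. So $y$ remains a subgradient and still satisfies \eqref{balance}. Proposition \ref{kkt} gives the claim.

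A regular criterion with no slack comparison has $|u_i|=|v_i|=\tau$, and so
\[
w_b-p_iq_iw_w=u_i+p_iv_i=(\pm1\pm p_i)\tau .
\]
Suppose that there are three such criteria. Since $w_w>0$, the matrix with the three rows $(1,\,p_iq_i,\,\pm1\pm p_i)$ is singular. For every choice of signs, its determinant is a nonzero polynomial in the data. Outside the zero sets of these finitely many polynomials, at least $(n-2)-(k-1)-2$ criteria therefore have a slack comparison.
\end{proof}

\subsection{Numerical Examples}
Both examples have $M=1$, and each solution can be checked with Proposition \ref{kkt}.

\medskip\noindent\textbf{Example 1:} Let $A_b=(1,3,9)$ and $A_w=(9,2,1)^T$. The linear BWM gives $(42,13,5)/60$. The sum of the three largest deviations gives $(9,3,1)/13$, with multiplier $(\gamma,\alpha,\beta)=(3,4,13)/13$. So order-preserving distances need not give the same weights.

\medskip\noindent\textbf{Example 2:} Let $A_b=(1,1,1,1,1,9,9)$ and $A_w=(9,5,5,5,5,2,1)^T$. Criterion $6$ is judged twice as important as the worst criterion $7$. Table \ref{tab} shows that this preference is reversed once the fourth deviation is counted.

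\begin{table}[h]
\centering
\caption{Optimal weights in Example 2}\label{tab}
\begin{tabular}{lccccc}
\toprule
Distance&Depth&$w_1$&$w_2=\cdots=w_5$&$w_6$&$w_7$\\
\midrule
Maximum&$1$&$23/105$&$19/105$&$3/105$&$3/105$\\
Sum of three largest&$3$&$23/105$&$19/105$&$3/105$&$3/105$\\
Sum of four largest&$4$&$86/401$&$73/401$&$11/401$&$12/401$\\
$\ell_2$ (rounded)&$\infty$&$0.2061$&$0.1850$&$0.0235$&$0.0303$\\
$\ell_1$&$\infty$&$45/239$&$45/239$&$5/239$&$9/239$\\
\bottomrule
\end{tabular}
\end{table}

\section{An Application to the Saaty Scale}
The necessary conditions of Section 3 use arbitrarily large real comparisons and one distance for all $n$. We now show that the conflict between order and sensitivity needs neither assumption. Take $M=1$. For $q\in\{1,2\}$, let $A(q)$ be the PCS
\[
A_b=(1,1,\ldots,1,9,9),\qquad A_w=(9,5,\ldots,5,q,1)^T,
\]
in which criterion $1$ is the best and criterion $n$ is the worst.

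\begin{theorem}\label{saaty}
Let $n\ge6$ and $q\in\{1,2\}$. Then the following statements hold.
\begin{enumerate}
\item For every distance, each optimal weight set of $A(q)$ either has $w_{n-1}<w_n$ or is proportional to $(23,19,\ldots,19,3,3)$.
\item Let $n\ge7$, and let $N$ be the $\ell_\theta$ norm of the $k$ largest deviations, where $1\le\theta<\infty$ and $4\le k\le\infty$. Then every optimal weight set of $A(q)$ has $w_{n-1}<w_n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $i=n-1$, and let $j$ range over the $m=n-3$ criteria $(1,5)$. Divide the multiplier of Proposition \ref{kkt} by $\lambda$, and write $\alpha_j=\alpha$, $\beta_j=\beta$ and $\alpha_i=-\mu$. Equations \eqref{balance} become
\[
\beta=\alpha+1,\qquad\beta_i=1-9\mu,\qquad m\alpha=\gamma+1+\mu,\qquad4\gamma=5m+6+q-(9q-5)\mu .
\]
In particular, $4m\alpha=5m+10+q-9(q-1)\mu$. Let $W$ be optimal with $w_i\ge w_w$. Then
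\[
u_i\le-s,\qquad v_i\ge-w_w,\qquad s+u_j+v_j=4w_w>0 .
\]

Suppose that $\mu\ge1/2$. Then $\beta_i<0$ and $|\beta_i|>|\alpha_i|$, so $s\le|u_i|\le|v_i|\le w_w$. Hence $u_j+v_j\ge3w_w$, and one of $u_j,v_j$ exceeds $|v_i|$. By (F2), $9\mu-1\le\max\{|\alpha|,|\beta|\}$. But $m\ge3$ gives $-3\mu/4\le\alpha<\beta\le13/4$, a contradiction.

So $\mu<1/2$, and then $\alpha>5/4$. If $q=1$, then $\gamma>5>\beta$. If $q=2$, then
\[
4(\gamma-\beta)=5m-1-13\mu-\frac{12-9\mu}{m}\ge10-10\mu>0 .
\]
Thus $\gamma>\beta>\alpha>0$, and (F2) gives $s\ge v_j\ge u_j\ge0$. It follows that $s>0$ and $u_i<0$, so $0\le\mu<\alpha$. Applying (F2) once more, we get $u_j\ge|u_i|\ge s$. Therefore
\[
s=u_j=v_j=-u_i=\tfrac43w_w,
\]
which gives the weights in statement 1.

Now let $N$ be as in statement 2, and suppose that these weights are optimal. Since $|v_i|<|u_i|$, we have $9\mu-1\le\mu$, so $\mu\le1/8$. The $2m+2$ largest absolute deviations are equal, and their mass is
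\[
\gamma+\mu+m(\alpha+\beta)=3\gamma+3\mu+m+2 .
\]
Put $k'=\min\{k,2m+2\}\ge4$. Decrease all these absolute deviations by $\delta$, and then increase $s$ by $k'\delta$. This changes $N$ by $O(\delta^2)$, so $k'\gamma$ is at most the above mass. Hence $\gamma\le3\mu+m+2$, that is,
\[
m\le2-q+(9q+7)\mu\le25/8 .
\]
This contradicts $m\ge4$.
\end{proof}

So a model that keeps the worst criterion last on both $A(1)$ and $A(2)$ must return the same weights for both. It cannot register whether criterion $n-1$ was judged equal to the worst or twice as important. The proof uses only one value of $n$, so it also covers distances that depend on $n$.

It remains to ask whether ratio deviations would help. Let $\varphi(x)=x$ or $\varphi(x)=\log x$, and minimize a distance of the deviations $\varphi(w_i/w_j)-\varphi(a_{ij})$ over positive weight sets. This covers the nonlinear \cite{rezaei2015}, Euclidean \cite{kocak}, multiplicative \cite{brunelli} and logarithmic least squares \cite{tu,csato} models. No model of this kind has the guarantee of Theorem \ref{suff}, which holds for all optimal weight sets.

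\begin{proposition}\label{ratio}
Let $A_b=(1,1,1,1,1,9,9)$ and $A_w=(9,1,1,1,1,1,1)^T$. For either $\varphi$ and every distance, if an optimal weight set exists, then some optimal weight set ranks a criterion below the worst.
\end{proposition}
\begin{proof}
Suppose that an optimal weight set has the worst criterion last. Scale it so that $w_7=1$, and put $t=w_1\ge1$.

Let $t<9$. The deviation of $a_{16}$ is at least $\varphi(9)-\varphi(t)$ in absolute value. Replace $w_6$ by $t/9<1$. The absolute deviations of criterion $6$ become $0$ and $\varphi(1)-\varphi(t/9)\le\varphi(9)-\varphi(t)$, so the objective does not increase.

Let $t\ge9$, and put $h=\varphi(3)-\varphi(1)$. For $2\le j\le5$, the two deviations of criterion $j$ sum to $\varphi(t/w_j)+\varphi(w_j)-2\varphi(1)\ge2h$. By (F1), the objective is at least the norm of eight copies of $h$. For the weights $(7,\sqrt7,\sqrt7,\sqrt7,\sqrt7,7/9,1)$, each absolute deviation is at most $h$ and their sum is at most $8h$. By (F1), these weights are optimal as well, and they have $w_6<w_7$.
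\end{proof}

\section{Conclusions and Future Directions}
We have studied the linear BWM with an arbitrary symmetric norm of the deviations. For real comparisons bounded by the best-to-worst value, the norms that keep the worst criterion last for every number of tied best criteria are exactly those of depth at most three. With a single best criterion, the largest possible depth is five. All these models share the low sensitivity observed in \cite{rk}, and copy-invariance identifies the linear BWM among them. A model that is both responsive and order-preserving must therefore leave this class, for example by imposing order constraints or by treating the comparisons unequally.

Two questions remain open. For $M=1$, we have not determined exactly which distances of depth four or five are order-preserving, although Corollary \ref{lorentz} settles the weighted $\ell_\theta$ family. On the Saaty scale, Theorems \ref{suff} and \ref{saaty} give the threshold three for the $\ell_\theta$ norms of the $k$ largest deviations when $n\ge7$, but a description of all order-preserving distances on a fixed finite scale is still missing.

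\end{document}
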